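# Seed and Harvest: The Exact Price in Trivia of Generating Compressible Mathematics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) showed, on a family of two languages, that a generator with a perfect verifier must emit infinitely many *trivia* (valid but worthless statements) to reach value that the literature has not recorded. They left value itself undefined. We determine the price in trivia for the definition they use as a case study, compressibility. A statement of a free abelian monoid is valuable if it is composed of at most $k$ entries of an arbitrary, unknown dictionary.

We prove four results, for large languages. First, suppose that the literature is a random fraction $e^{-g(\beta)k}$ of the valuable statements, where $g(\beta)=(1+\beta)\ln(1+\beta)-\beta\ln\beta$. If $\tau$ trivia are allowed per valuable statement, the optimal coverage tends, as $k\to\infty$, to exactly
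$$1-\frac{(\sqrt\beta-\sqrt\tau)_+^2}{1+\beta}.$$
Second, against an enumeration in adversarial order, the same allowance lets a generator anticipate all but a fraction $e^{-(g(\tau)+o(1))k}$ of the valuable statements, and this exponent is optimal. Third, both laws follow from a new bracketing theorem for iterated sumsets, valid in every abelian group. Fourth, we treat the logarithmic compressibility cut and the free monoid. An exponentially thin literature thus reaches almost all compressible value, but a complete harvest from it requires trivia in positive proportion.

> *Language must "make infinite use of finite means."* (Wilhelm von Humboldt, 1836)

## 1 Introduction

A proof checker tells a machine which statements are correct. The machine's evidence about which statements matter is the literature, and the literature is small. How much unrecorded value can be recovered from it, and how many worthless statements must be produced along the way?

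Li et al. (2026) formalized this question. They call the worthless output the *flood* and the recovered value the *harvest*. On a two-language family they prove that the optimal coverage jumps when the trivia allowance becomes infinite, and that every infinite allowance, however thin, is equally good. They illustrate this in the compression model of Aksenov et al. (2026), where valuable statements have short descriptions in terms of named *macros*. As they point out, these illustrations concern particular dictionaries and give no theorem about compressible languages in general.

This paper proves such a theorem. The dictionary is arbitrary, its macros may satisfy any relations, and the generator never sees how a statement was composed. The answer is a continuous curve: the amount of trivia matters, and we find exactly what each amount buys.

### 1.1 New model: generation from an unknown dictionary

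Statements are elements of $A_n=(\mathbb N^n,+)$. The *vocabulary* $V$ consists of $0$, the $n$ letters and the unknown macros. The valuable language is the $k$-fold sumset
$$H=kV=V+\dots+V.$$
The verifier reveals a finite formal world $F\supseteq H$. The generator reads a literature $C\subseteq H$ and emits a library $O\subseteq F$. We measure gain and cost in the same unit:

| quantity | definition |
|---|---|
| coverage | $\lvert O\cap H\rvert/\lvert H\rvert$ |
| flood | $\lvert O\setminus H\rvert/\lvert H\rvert$ |

A rate per round can be lowered by postponing trivia. The flood, defined this way, cannot.

### 1.2 Contributions

There are four results, of which the first is the main one.

1. **The flood–harvest frontier** (Theorem 3.1). We determine the optimal coverage for every flood and every exponential rate of literature density. For example, a random literature of density $4^{-k}$ corresponds to $\beta=1$ and gives:

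   | flood allowed | optimal coverage |
   |---|---|
   | arbitrarily small | $1/2$ |
   | $1/4$ | $7/8$ |
   | $1$ | $1$ |

2. **The law in adversarial order** (Theorem 3.2). With flood $\tau$, a deterministic generator produces $e^{(g(\tau)-o(1))k}$ valuable statements for each one that the literature reaches first. No generator has a better exponent.

3. **A bracketing theorem for sumsets** (Theorem 3.3). Put $\Lambda=\binom{k-1+b}{b}$. About $(m/\Lambda)\log\Lambda$ bits determine a $k$-fold sumset of size $m$, up to a shell of relative size $b/(k-1)$. No assumption on doubling or dimension is made.

4. **Other cuts and the free monoid** (Section 4). Weaker bounds hold at moderate sizes and for the logarithmic cut. In the free monoid a negligible flood suffices for every $k\ge2$.

### 1.3 Technical overview

The proof of the bracketing theorem has three steps.

*Thinning.* The triangle removal lemma gives a small set $E\subseteq V$ with $kV=V+(k-1)E$. So each valuable statement needs only one macro outside $E$, which we call its base.

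*Covering the interior.* A greedy covering gives a short description of a set that contains a translate of $(k-1)V$ and lies almost entirely in $kV$.

*Bounding the shell.* We partition the sumset into cells, one per base, each a down-closed set of monomials. Few cells are large, and we name their bases. By Macaulay's theorem, a small cell has a thin top layer. The main new idea is to apply this to the *union of all vocabularies with the same short description*. Cells can only shrink in the union, so one thin shell contains the uncertainty about all these languages together.

A generator emits the interior and as much of the shell as its allowance permits. For the converse we build dictionaries whose shell consists of independent blocks, each too small for the literature to meet.

### 1.4 Related work

**Generation in the limit.** The model is due to Kleinberg and Mullainathan (2024). Kleinberg and Wei (2025) study coverage under partial enumeration, and Li et al. (2026) add the verifier and trivia. Strauss et al. (2026) and Panigrahi et al. (2026) allow infinitely many errors, and the latter construct collections that force any prescribed error rate. Here the class is fixed by the definition of value, and the task is to compute its trade-off.

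**Finite-time guarantees.** Cohen et al. (2026) study set learning with precision and recall feedback. Our generators get no feedback on their outputs. Our online rule (Lemma A.4) borrows the idea of raising the weight of a hypothesis that an output violates from Joshi et al. (2025) and Kleinberg, Peale and Reingold (2026).

**Mathematics as compression.** Aksenov et al. (2026) study how much a given dictionary can compress. A recent preprint (arXiv:2612.31380) examines learning from corpora generated by random macro libraries. Our guarantees are worst-case over dictionaries.

**Sumsets.** Alon and Pham (2025) show that sumsets of sets with small doubling contain large members of a small family. Campos (2020) and Nenadov and Verlinde (2026) give containers for sets with a sumset of bounded size. We need inner and outer approximations of the sumset itself, with a sharp gap, and know of no earlier result of this kind.

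Several ingredients are known. The greedy covering follows Green and Ruzsa (2006). Thinning is due to Ellenberg (2017) in $\mathbb F_q^n$, who credits Fox and Sawin with a removal argument in cyclic groups. Least representations appear in Nathanson and Ruzsa (2002). Eliahou and Mazumdar (2020) apply Macaulay's theorem to the growth of a single sumset.

## 2 The Model

### 2.1 Compressible languages

Let $G$ be the set of letters (unit vectors) of $A_n$. For a finite dictionary $D\subseteq A_n$, put $V=\{0\}\cup G\cup D$. The *wrapped length* of $w$ is the least number of elements of $G\cup D$ that sum to $w$. The statements of wrapped length at most $k$ form the language $H_{D,k}=kV$.

An *instance* is a pair $(F,H)$ with $H=H_{D,k}\subseteq F$ and $F$ finite. The generator knows $k$ and, through the verifier, $F$. The instance is *$m_0$-large* if
$$|H|\ge\max\{m_0,(\ln|F|)^3\}.$$
Thus $F$ may be as large as $\exp(|H|^{1/3})$. Generators have no computational restrictions.

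Throughout, $x_+=\max\{x,0\}$ and
$$g(\beta)=(1+\beta)\ln(1+\beta)-\beta\ln\beta.$$
This is an increasing bijection of $(0,\infty)$. By Stirling's formula, $\binom{k+b}{b}=e^{(g(\beta)+o(1))k}$ when $b/k\to\beta$.

### 2.2 Two kinds of literature

**Definition 2.1 (Unbiased literature).** Each element of $H$ enters $C$ independently with a known probability $\alpha$. A generator, possibly randomized, maps $(F,C)$ to $O\subseteq F$. Let $c^*(k,\alpha,\tau)$ be the supremum of those $c$ for which some generator has, for some $m_0$,
$$\mathbb E|O\cap H|\ge c|H|\quad\text{and}\quad \mathbb E|O\setminus H|\le\tau|H|$$
on all $m_0$-large instances.

Requiring $O$ to avoid $C$ would change the coverage by at most $\alpha$.

**Definition 2.2 (Adversarial order).** An adversary lists $H$ without repetition, one element per round. At the start and after each round, the generator irrevocably emits a finite batch of statements of $F$ not yet listed. A *surprise* is a listed statement that the generator had not already emitted.

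Batches model a machine that writes faster than the literature. With one output per round, the race of Li et al. would limit the generator to about half of $H$ even if it knew $H$.

### 2.3 Restated facts

**Fact 2.3 (Macaulay, in the form of Eliahou, 2018; see Eliahou and Mazumdar, 2020, Theorem 3.7).** Let $R=\bigoplus_iR_i$ be a standard graded algebra over a field, and let $h\ge1$. If $\dim R_h=\binom xh$ for a real $x\ge h$, then $\dim R_{h-1}\ge\binom{x-1}{h-1}=\frac hx\dim R_h$.

**Fact 2.4 (Triangle removal; Ruzsa and Szemerédi, 1978).** For every $\varepsilon>0$ there is $\varepsilon'>0$ such that an $N$-vertex graph with at least $\varepsilon N^2$ edge-disjoint triangles has at least $\varepsilon'N^3$ triangles.

**Fact 2.5 (Plünnecke; see Ruzsa, 2009).** Let $V$ be a finite nonempty subset of an abelian group. If $|V+iV|\le K|V|$ and $h\ge i\ge1$, then $|hV|\le K^{h/i}|V|$.

## 3 Main Results

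### 3.1 The flood–harvest frontier

**Theorem 3.1 (The frontier).** For every $n\ge1$ and all $\beta,\tau>0$,
$$\lim_{k\to\infty}c^*\big(k,e^{-g(\beta)k},\tau\big)=1-\frac{(\sqrt\beta-\sqrt\tau)_+^2}{1+\beta}.$$

*Proof sketch.* The literature is just large enough to estimate the value contained in every bracket of Theorem 3.3 with $b\approx\beta k$. Suppose the shell contains $w|H|$ trivia, with $w>\tau$. It then contains at most about $\frac{\beta-w}{1+\beta}|H|$ valuable statements, and the generator can afford a fraction $\tau/w$ of it. The loss is greatest at $w=\sqrt{\beta\tau}$. Lemma 3.4 realizes this worst case. The full proof is in Appendices A.2 and A.3. ∎

So a fraction $1/(1+\beta)$ of all value costs a negligible flood, and asymptotically full coverage costs flood exactly $\beta$. Since a generator can subsample its literature, any density $e^{-o(k)}$ gives coverage tending to $1$ with arbitrarily small flood.

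### 3.2 Adversarial order

**Theorem 3.2 (The surprise exponent).** Fix $n\ge1$ and $\tau,r>0$. For all sufficiently large $k$ the following hold.

(a) If $r<g(\tau)$, there are $m_0$ and a deterministic generator with at most $\tau|H|$ trivia and at most $e^{-rk}|H|$ surprises, on every $m_0$-large instance and in every order.

(b) If $r>g(\tau)$, no generator meets these two bounds for any $m_0$. This holds even for randomized generators, bounds in expectation, and orders fixed in advance.

*Proof sketch.* The generator keeps weights on the outer sets of the brackets and emits a statement when the weighted vote for it is nearly unanimous. Every surprise removes a fixed share of the weight. A better exponent, applied in random order, would contradict Theorem 3.1. The full proof is in Appendix A.4. ∎

### 3.3 Brackets and hidden blocks

**Theorem 3.3 (Bracketing iterated sumsets).** Fix integers $k\ge3$ and $b\ge1$, and $\gamma\in(0,1]$. Put
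$$\Lambda=\binom{k-1+b}{b},\qquad \rho=\frac{3\ln(2e\Lambda)}{\Lambda}.$$
There is $m_0$ with the following property. Let $F$ be a finite subset of an abelian group, and let $m\ge\max\{m_0,(\ln|F|)^3\}$. Then there is a family $\mathcal B_m$ of at most $e^{\rho m}$ pairs $I\subseteq\Gamma\subseteq F$, called *brackets*, such that every $H=kV\subseteq F$ with $0\in V$ and $|H|=m$ has a bracket satisfying
$$H\subseteq\Gamma,\qquad |I\setminus H|\le\gamma m,\qquad |\Gamma\setminus I|\le\frac{b}{k-1}\,|I|.$$

The proof was outlined in Section 1.3 and is given in Appendix A.1. The next lemma supplies the matching examples.

**Lemma 3.4 (Hidden blocks).** Fix $n\ge1$ and $\beta>0$. There are numbers $\mu_k=e^{(g(\beta)+o(1))k}$ and $w_k\to\beta$ such that the following holds for each large $k$. For arbitrarily large $q$ there are disjoint finite sets $H_0,W_1,\dots,W_q\subseteq A_n$ such that:

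1. each $W_z$ has size $\mu_k$, and $q\mu_k/|H_0|\to w_k$ as $q\to\infty$;
2. for every $Z\subseteq\{1,\dots,q\}$, the set $H_Z=H_0\cup\bigcup_{z\in Z}W_z$ equals $H_{D,k}$ for some dictionary $D$.

*Proof sketch.* Take about $\beta k$ independent macros and an interval of optional ones. Add fixed macros so that sums using two or more elements of the interval do not depend on the options chosen. Each option then controls its own block. The full proof is in Appendix A.3. ∎

**Remark 3.5 (Biased literature).** Some assumption on the literature is needed. In Lemma 3.4 take $\beta$ large, include each block with probability $1/\beta$, and reveal only $H_0$. This records about half of $H$ and says nothing about the blocks. Flood $\tau$ then buys at most $\tau/(\beta-1)$ additional coverage. The obstruction of Li et al. therefore persists when part of the value is systematically withheld.

## 4 Case Study: Other Cuts and the Free Monoid

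The removal lemma makes $m_0$ in Theorem 3.3 very large. Plünnecke's inequality gives a weaker exponent at moderate sizes. It also handles the logarithmic cut used by Li et al., under which $w$ is valuable if its wrapped length is at most $\kappa\log_2(1+|w|)$. Here $|w|$ is the number of letters in $w$.

**Proposition 4.1 (Moderate sizes and the logarithmic cut).** Fix $n$ and $\tau\in(0,1]$. In each case below, a deterministic generator emits at most $\tau|H|$ trivia in every order, with the stated number of surprises.

(a) Let $H=H_{D,k}$ with $k\ge2$, and put $K=(1+\tau/3)^{(k-1)/2}$. There are $O\big(|H|\ln(2eK)/(\tau K)\big)$ surprises whenever $|H|\ge C_0(K\ln|F|/\tau)^2$, where $C_0$ is an absolute constant.

(b) Fix $\kappa,\sigma>0$. Let $H$ be the logarithmic-cut language of any finite dictionary whose longest macro has a known, sufficiently large length $L$. If $|H|\ge L^\sigma$, there are at most $L^{-c/\ln\ln L}|H|$ surprises, where $c>0$ depends only on $\kappa$ and $\tau$.

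In the free monoid, $H_{D,k}$ consists of the concatenations of at most $k$ letters and macros.

**Proposition 4.2 (The free monoid).** Fix $n,k\ge2$ and $\varepsilon>0$. There is $m_0$ such that the following holds when $F$ consists of words of length at most $L$. A deterministic generator has at most $\varepsilon|H|$ trivia and at most $\varepsilon|H|$ surprises, in every order, whenever $|H|\ge\max\{m_0,L^4\}$.

Both are proved in Appendix A.5. In the examples of Li et al., the abelian monoid needs no trivia and the free monoid does. Over all dictionaries, with a complete enumeration, the roles are reversed.

## 5 Discussion

**What the results say for practice.** In this model, depth of composition makes each recorded statement exponentially more useful. The statements that remain uncertain lie in a boundary shell of the language, and trivia buy access to that shell with diminishing returns. In the example of Section 1.2, the first quarter of the flood recovers three quarters of the missing value.

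**The trivia budget matters.** In the limit model all infinite allowances are equivalent. When trivia are counted against the amount of value, each $\tau$ gives a different exponent $g(\tau)$.

**Open problems.**

1. Does Theorem 3.1 already hold when $|H|\ge e^{Ck}$, for a constant $C$ depending on $\beta$?
2. Can the frontier be attained in time polynomial in $|H|$?
3. What is the frontier for product sets $V^k$ in arbitrary groups?

**Limitation.** The exact laws take $|H|\to\infty$ before $k\to\infty$, and the threshold supplied by our proof is of tower type. They concern bounded cuts. For the logarithmic cut we prove only the upper bound of Proposition 4.1(b). The generators are not efficient, and compressibility in a monoid is only one idealization of mathematical value.

## 6 Outlook: Few Seeds, a Large Field

If valuable mathematics is built by deep composition, an exponentially small unbiased record is enough to find nearly all of it. Some value remains mixed with trivia that the record cannot distinguish from it. Separating the two is left to human judgment, and the frontier says how much material there is to judge.

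## Appendix A: Deferred Proofs

### A.1 The bracketing theorem (Theorem 3.3)

All sums in this subsection are taken in an abelian group.

**Lemma A.1 (Thinning).** For every $\eta>0$ and all sufficiently large $m$, every $V$ with $|3V|\le m$ has a subset $E$ with $|E|\le\eta m$ and $V+E=2V$. Consequently $V+(j-1)E=jV$ for all $j\ge1$.

*Proof.* Note that $|V|,|2V|\le m$. Call $s\in2V$ *rare* if fewer than $\sqrt m$ elements $a\in V$ have $s-a\in V$.

Let $E_0$ consist of $\lceil\sqrt m\ln m\rceil+1$ independent uniform draws from $V$. A sum that is not rare lies outside $V+E_0$ with probability less than $1/m$. So we can fix $E_0$ such that $V+E_0$ contains all these sums.

Take a maximal family of triples $(a_i,a_i',s_i)$, $1\le i\le t$, with $a_i,a_i'\in V$ and $s_i=a_i+a_i'$ rare, such that no value repeats within a coordinate. Put $E=E_0\cup\{a_i,a_i':i\le t\}$. If $s=a+a'$ is rare, maximality gives an $i$ with $s=s_i$, $a=a_i$ or $a'=a_i'$. In each case $s\in V+E$. It remains to show that $t<\eta m/4$.

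Suppose not. Form a tripartite graph on disjoint copies of $V$, $2V$ and $3V$, padded with isolated vertices to $3m$ vertices. For $x\in V$, $y\in 2V$ and $z\in3V$, join

- $x$ to $y$ if $y-x$ is some $a_i$;
- $y$ to $z$ if $z-y$ is some $a_i'$;
- $x$ to $z$ if $z-x$ is some $s_i$.

The triangles $(x,x+a_i,x+s_i)$ are edge-disjoint, since each of their edges determines $i$ and $x$. There are $|V|t\ge t^2\ge\eta^2m^2/16$ of them. On the other hand, any triangle is determined by $x$, a rare sum and a representation of that sum. So there are at most $m^{5/2}$ triangles, contradicting Fact 2.4 for large $m$.

The last claim follows by induction, since $(j+1)V=2V+(j-1)E=V+jE$. ∎

For finite sets $X$ and $P\ne\emptyset$, and $\delta\in(0,1/2]$, define
$$Y_\delta(X,P)=\{y:\ |(y+P)\setminus(X+P)|\le\delta|P|\}.$$

**Lemma A.2 (Covering).** For every finite $S$ there is $X\subseteq S$ with $|X|\le|S+P|/(\delta|P|)$ such that $Y=Y_\delta(X,P)$ contains $S$. Moreover $|Y|\le|X+P|/(1-\delta)$, and some $p\in P$ satisfies $|(Y+p)\setminus(X+P)|\le\delta|Y|$.

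*Proof.* Start with $X=\emptyset$. While some element of $S$ lies outside $Y_\delta(X,P)$, add it to $X$. Each step enlarges $X+P\subseteq S+P$ by more than $\delta|P|$, which bounds $|X|$.

The number of pairs $(y,p)\in Y\times P$ with $y+p\in X+P$ is at least $(1-\delta)|Y||P|$ and at most $|X+P||P|$. This bounds $|Y|$. At most $\delta|Y||P|$ pairs remain, and averaging over $p$ gives the last claim. ∎

For a vector $v$ of nonnegative integers, write $|v|$ for its coordinate sum.

**Lemma A.3 (Small down-sets have thin tops).** Let $\Delta\subseteq\mathbb N^d$ be nonempty and closed downward coordinatewise, with $|v|\le h$ for all $v\in\Delta$, where $h\ge1$. If $|\Delta|\le\binom{h+b}{b}$, then at most $\frac b{h+b}|\Delta|$ of its elements have $|v|=h$.

*Proof.* Let $R$ be the quotient of $\mathbb Q[z,x_1,\dots,x_d]$ by the monomials $x^v$ with $v\notin\Delta$. Then $\dim R_j=|\{v\in\Delta:|v|\le j\}|$. Write $|\Delta|=\binom xh$ with $h\le x\le h+b$. Fact 2.3 gives $\dim R_{h-1}\ge\frac h{h+b}|\Delta|$. ∎

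**Proof of Theorem 3.3.** Put $h=k-1$ and $\delta=\gamma/2$. Since $0\in V$, we have $V\subseteq hV\subseteq H\subseteq F$ and $|3V|\le m$.

If $|V|\le\sqrt m$, use the bracket $(H,H)$. There are at most $(|F|+1)^{\sqrt m}=e^{o(m)}$ such brackets. From now on assume $|V|>\sqrt m$.

*Step 1: the interior.* Choose $P\subseteq V$ of size $\lceil\sqrt m\rceil$. Lemma A.2 with $S=hV$ gives $X\subseteq hV$, a point $p\in P$ and $Y=Y_\delta(X,P)$ such that
$$|X|\le\sqrt m/\delta,\quad hV\subseteq Y,\quad |Y|\le2m,\quad X+P\subseteq H,\quad |(Y+p)\setminus(X+P)|\le\gamma m.\tag{1}$$
Apply Lemma A.1 with $\eta=1/(2\Lambda)$ and adjoin $p$. This gives $E\subseteq V$ with
$$p\in E,\qquad |E|\le m/\Lambda,\qquad H=V+hE.$$

*Step 2: cells.* Let $\mathcal M$ be the set of $v\in\mathbb N^{E\setminus\{p\}}$ with $|v|\le h$. Order it first by $|v|$ and then lexicographically, using a fixed ordering of $F$ for the coordinates. The affine map
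$$\pi(v)=(h-|v|)p+\sum_ev_e\,e$$
sends $\mathcal M$ onto $hE$.

For a finite set $S$ and $a\in S$, let the *cell* $\Delta_a^S$ consist of those $v\in\mathcal M$ for which there are no $a'\in S$ and earlier $v'\in\mathcal M$ with $a'+\pi(v')=a+\pi(v)$. Cells have three properties.

(i) The map $(a,v)\mapsto a+\pi(v)$ is a bijection from $\{(a,v):a\in S,\ v\in\Delta_a^S\}$ onto $S+hE$. Indeed, each element has a unique earliest usable $v$, and $v$ determines $a$.

(ii) If $a\in S\subseteq S'$, then $\Delta_a^{S'}\subseteq\Delta_a^S$, directly from the definition.

(iii) Each cell contains $0$ and is closed downward. To see the latter, let $w\le v$ coordinatewise, and suppose that $a'+\pi(w')=a+\pi(w)$ with $a'\in S$ and $w'$ earlier than $w$. Then $v'=v-w+w'$ has $|v'|\le|v|$, is earlier than $v$, and satisfies $a'+\pi(v')=a+\pi(v)$. So $w\notin\Delta_a^S$ implies $v\notin\Delta_a^S$.

Let $B=\{a\in V:|\Delta_a^V|>\Lambda\}$. By (i), $|B|\le m/\Lambda$.

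*Step 3: counting descriptions.* For each $V$ fix one tuple $(P,X,p,E,B)$ as above, its *description*. Since $\ln|F|\le m^{1/3}$, there are $(|F|+1)^{O(\sqrt m/\gamma)}=e^{o(m)}$ choices of $(P,X,p)$.

These determine $Y$, which has size at most $2m$ and contains both $E$ and $B$. So each of $E$ and $B$ has at most $\sum_{i\le m/\Lambda}\binom{2m}i\le(2e\Lambda)^{m/\Lambda}$ possibilities. For large $m$, the descriptions and the brackets already used number at most $e^{\rho m}$ in total.

*Step 4: one bracket per description.* Fix a description, and let $V^*$ be the union of all $V$ that have it. Define
$$\Gamma=V^*+hE,\qquad I=\big(V^*+(h-1)E+p\big)\cup(B+hE).$$
The set $\Gamma$ is the union of the languages $kV$ with this description. Hence $I\subseteq\Gamma\subseteq F$, and $\Gamma$ contains each such language $H$.

Each such $V$ satisfies $V+(h-1)E\subseteq hV\subseteq Y$, so the first part of $I$ lies in $Y+p$. The sets $B+hE$ and $X+P$ lie in each such $H$. By (1), $|I\setminus H|\le\gamma m$.

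Now let $y\in\Gamma\setminus I$, and write $y=a+\pi(v)$ with $v\in\Delta_a^{V^*}$. Since $y\notin I$, we have $|v|=h$ and $a\notin B$. Every $a\in V^*\setminus B$ belongs to some $V$ with this description, so (ii) gives
$$|\Delta_a^{V^*}|\le|\Delta_a^V|\le\Lambda.$$
By (iii), Lemma A.3 and (i),
$$|\Gamma\setminus I|\le\frac b{h+b}\sum_{a\in V^*\setminus B}|\Delta_a^{V^*}|\le\frac b{h+b}|\Gamma|.$$
Rearranging gives $|\Gamma\setminus I|\le(b/h)|I|$. ∎

### A.2 Achievability in Theorem 3.1

Let $\alpha=e^{-g(\beta)k}$. Fix $\beta'>\beta$ and $0<\tau'<\bar\tau<\tau$. Choose $\gamma\in(0,1/2]$ so small that
$$\bar\tau(1+\gamma)+\gamma<\tau,\qquad \tau'+2\gamma\le\bar\tau(1-\gamma).\tag{2}$$
Use Theorem 3.3 with $b=\lfloor\beta'(k-1)\rfloor$. Since $\rho=e^{-(g(\beta')+o(1))k}$, we have $\rho\le\gamma^2\alpha/10$ for all large $k$. Fix such a $k$.

*The generator.* Put $\nu(S)=|S\cap C|/\alpha$ and $\hat m=\nu(F)$. A *plan* consists of a number $f\in[0,1]$ and a bracket $(I,\Gamma)\in\mathcal B_{m'}$, for some $m'\le2\hat m$ to which Theorem 3.3 applies. The plan emits all of $I$, and each element of $\Gamma\setminus I$ with probability $f$. Its expected size and estimated value are
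$$s=(1-f)|I|+f|\Gamma|,\qquad \hat v=(1-f)\nu(I)+f\nu(\Gamma).$$
Call the plan *feasible* if $s-\hat v\le\bar\tau\hat m$. The generator executes a feasible plan that maximizes $\hat v$. If there is none, it emits nothing.

*Estimates.* Let $m=|H|$. For a fixed set $S$, Bernstein's inequality gives
$$\Pr\big[\,|\nu(S)-|S\cap H||>\gamma m\,\big]\le2e^{-\gamma^2\alpha m/3}.$$
Apply this to $F$ and to both sets of every bracket with $m'\le3m$. These are at most $1+6me^{3\rho m}$ sets. So all the estimates are accurate to within $\gamma m$ with probability $1-o(1)$ as $m\to\infty$, uniformly over instances. Call this the good event. On it, $m\le2\hat m\le3m$.

*Flood.* On the good event, a feasible plan has at most $(\bar\tau(1+\gamma)+\gamma)m$ expected trivia. On every outcome, its expected size is at most $(1+\bar\tau)\hat m\le(1+\tau)m/\alpha$. By (2), the expected flood is at most $\tau$ for large $m$.

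*Coverage.* Take the bracket of $H$, and put
$$u=|H\setminus I|/m,\qquad w=|\Gamma\setminus(I\cup H)|/m,\qquad\beta''=\beta'(1+\gamma).$$
Theorem 3.3 gives $u+w\le\beta'(1-u+\gamma)$, that is,
$$u\le\frac{\beta''-w}{1+\beta'}.$$
Choose $f=1$ if $w\le\tau'$, and $f=\tau'/w$ otherwise. This plan has at most $(\tau'+\gamma)m$ expected trivia, so by (2) it is feasible on the good event.

If $w\le\tau'$, the plan misses nothing. Otherwise $\tau'<w\le\beta''$, and the fraction of $H$ that it misses is
$$u\Big(1-\frac{\tau'}w\Big)\le\frac{\beta''+\tau'-w-\beta''\tau'/w}{1+\beta'}\le\frac{(\sqrt{\beta''}-\sqrt{\tau'})^2}{1+\beta'}.$$
On the good event, the coverage of the executed plan is at least that of this plan minus $2\gamma$. Hence, for all large $k$,
$$c^*(k,\alpha,\tau)\ge1-\frac{(\sqrt{\beta''}-\sqrt{\tau'})_+^2}{1+\beta'}-2\gamma.$$
Take the limit inferior in $k$, and then let $\gamma\to0$, $\beta'\to\beta$ and $\tau'\to\tau$. ∎

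### A.3 Hidden blocks and the converse in Theorem 3.1

**Proof of Lemma 3.4.** Intervals in this proof are intervals of integers. Put $d=\lfloor\beta k\rfloor\ge n$ and $M=k^2$. Let $N=s^2$ be large, and set
$$R_0=[0,s]\cup[N-s,N]\cup\{0,s,2s,\dots,N\}.$$
Then $R_0+R_0=[0,2N]$. The blocks will be indexed by $[0,N]\setminus R_0$, which has $q=N-O(\sqrt N)$ elements.

For a subset $Z$ of this index set, let $R=R_0\cup Z$. Since $0,N\in R$, we have $jR=[0,jN]$ for every $j\ge2$. Define the vocabulary
$$V_Z=\{0\}\cup\{(e_i,0,0):1\le i\le d\}\cup\{(0,0,iN):1\le i\le M\}\cup\{(0,1,r):r\in R\}$$
in $\mathbb N^d\times\mathbb N\times\mathbb N$. A point $(u,j,x)$ lies in $kV_Z$ exactly when
$$T:=k-|u|-j\ge0\quad\text{and}\quad x\in jR+\{0,N,\dots,MTN\}.$$
Only the layer $j=1$ depends on $Z$. Thus $kV_Z=H_0\cup\bigcup_{z\in Z}W_z$, where $H_0=kV_\emptyset$ and
$$W_z=\{(u,1,z+iN):\ |u|\le k-1,\ 0\le i\le M(k-1-|u|)\}.$$
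Comparing residues modulo $N$ in the layer $j=1$ shows that these sets are disjoint.

We now count, using
$$\sum_{|u|\le t}1=\binom{t+d}d,\qquad\sum_{|u|\le t}(t-|u|)=\binom{t+d}{d+1}.$$
Put $Q=\binom{k-1+d}{d+1}$. Then
$$\mu_k=|W_z|=Q\Big(M+\frac{d+1}{k-1}\Big)=e^{(g(\beta)+o(1))k}.$$
The layers $j\le1$ contribute $O_k(\sqrt N)$ points to $H_0$. Therefore
$$\lim_{N\to\infty}\frac{|H_0|}N=\sum_{j=2}^k\ \sum_{|u|\le k-j}\big(j+M(k-j-|u|)\big)=Q\Big(\theta+M\,\frac{k-2}{d+2}\Big)$$
for some $\theta\in[2,k]$. It follows that $q\mu_k/|H_0|$ tends to
$$w_k=\frac{M+(d+1)/(k-1)}{\theta+M(k-2)/(d+2)},$$
and $w_k\to\beta$ as $k\to\infty$.

Finally, transfer the construction to $A_n$ by the additive map
$$(u,j,x)\mapsto\Big(u_1+\sum_{i=n+1}^du_i(k+1)^{i-n}+j(k+1)^{d-n+1}+x(k+1)^{d-n+2},\ u_2,\dots,u_n\Big).$$
It is injective on points with $u_i,j\le k$. It sends $(e_i,0,0)$ to the $i$-th letter for $i\le n$, so the image of $V_Z$ is the vocabulary of a dictionary. ∎

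**Proof of the converse.** There is nothing to prove if $\tau\ge\beta$. Otherwise fix $\beta'\in(\tau,\beta)$, apply Lemma 3.4 to $\beta'$, and write $\mu=\mu_k$. With $\alpha=e^{-g(\beta)k}$ we have $\alpha\mu\to0$.

Let $F=H_0\cup\bigcup_zW_z$. Given $k$ and $m_0$, all the instances $(F,H_Z)$ are $m_0$-large once $q$ is large. Suppose that a generator has coverage at least $c$ and flood at most $\tau$ on all of them.

Draw $Z$ by including each index independently with probability $\delta\in(0,1)$. Call a block *unseen* if $C$ misses it. Conditional on $C$ and on the generator's randomness, each unseen block is valuable with probability at most $\delta$. So the expected number of valuable outputs in unseen blocks is at most $\delta/(1-\delta)$ times the expected number of trivia.

The expected number of valuable statements in unseen blocks is $\delta(1-\alpha)^\mu q\mu$. Therefore
$$(1-c)\,\mathbb E|H_Z|\ \ge\ \delta(1-\alpha)^\mu q\mu-\frac{\delta}{1-\delta}\,\tau\,\mathbb E|H_Z|,$$
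where $\mathbb E|H_Z|=|H_0|+\delta q\mu$. Letting $q\to\infty$ and then $k\to\infty$ gives
$$1-\limsup_kc^*(k,\alpha,\tau)\ \ge\ \frac{\delta\beta'}{1+\delta\beta'}-\frac{\delta\tau}{1-\delta}.$$
Choose $\delta=(\sqrt{\beta'}-\sqrt\tau)/(\sqrt{\beta'}+\beta'\sqrt\tau)$. Then
$$\frac\delta{1+\delta\beta'}=\frac{\sqrt{\beta'}-\sqrt\tau}{\sqrt{\beta'}(1+\beta')},\qquad\frac\delta{1-\delta}=\frac{\sqrt{\beta'}-\sqrt\tau}{\sqrt\tau(1+\beta')}.$$
The lower bound becomes $(\sqrt{\beta'}-\sqrt\tau)^2/(1+\beta')$. Letting $\beta'\to\beta$ completes the proof of Theorem 3.1. ∎

### A.4 Adversarial order (Theorem 3.2)

**Lemma A.4 (Weighted voting).** Let $0<\rho\le\delta\le1/2$ and $m_1\ge\rho^{-1}\ln(2/\rho)$. For each integer $m$ with $m_1\le m\le|F|$, let $\mathcal C_m$ be a family of at most $e^{\rho m}$ subsets of $F$. There is a deterministic generator with the following guarantee. If all listed statements lie in some $\Gamma\in\mathcal C_m$ with $|\Gamma|\ge m$, then it emits at most $8\delta|\Gamma|$ statements outside $\Gamma$ and has at most $8\rho|\Gamma|/\delta$ surprises.

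*Proof.* Give each member of $\mathcal C_m$ weight $e^{-2\rho m}$. The total weight is at most $\sum_{m\ge m_1}e^{-\rho m}\le1$. Let $W_{\rm in}(x)$ and $W_{\rm out}(x)$ be the current weights of the sets that contain and omit $x$. The generator follows two rules.

- While some $x\in F$, neither listed nor emitted, has $W_{\rm out}(x)\le\delta W_{\rm in}(x)$, emit it. Multiply the weight of each set omitting $x$ by $1+\rho/\delta$, and of each set containing $x$ by $1-\rho$.
- When a statement is listed, delete the sets that omit it.

An emission changes the total weight by $(\rho/\delta)W_{\rm out}(x)-\rho W_{\rm in}(x)\le0$. A surprise $x$ has $W_{\rm out}(x)>\delta W_{\rm in}(x)$, so it divides the total weight by at least $1+\delta$.

The set $\Gamma$ is never deleted. After $f$ emissions outside $\Gamma$ and $s$ surprises, comparing its weight with the total gives
$$e^{-2\rho m}(1+\rho/\delta)^f(1-\rho)^{|\Gamma|}\le(1+\delta)^{-s}.$$
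Now $\ln(1+x)\ge x/2$ on $[0,1]$ and $-\ln(1-\rho)\le2\rho$. Hence
$$\frac{f\rho}{2\delta}+\frac{s\delta}2\le4\rho|\Gamma|,$$
and both bounds follow. ∎

**Proof of Theorem 3.2(a).** Choose $\beta<\tau$ with $g(\beta)>r$. Choose $\gamma\in(0,1/2]$ with $(1+\beta)(1+\gamma)(1+8\gamma)\le1+\tau$. Apply Theorem 3.3 with $b=\lfloor\beta(k-1)\rfloor$, and apply Lemma A.4 with $\delta=\gamma$ to the outer sets of the brackets. Its hypotheses hold for large $k$ and $m_0$.

The outer set of $H$ has $m\le|\Gamma|\le(1+\beta)(1+\gamma)m$, where $m=|H|$. So there are at most $(1+8\gamma)|\Gamma|-m\le\tau m$ trivia. There are at most $8\rho|\Gamma|/\gamma\le e^{-(g(\beta)+o(1))k}m$ surprises, which is at most $e^{-rk}m$ for large $k$. ∎

**Proof of Theorem 3.2(b).** Suppose such generators exist for infinitely many $k$. Choose $\beta>\tau$ with $g(\beta)<r$, and put $\alpha=e^{-g(\beta)k}$.

Give each $x\in H$ an independent uniform time $t_x\in[0,1]$, and list $H$ in time order. The statements with $t_x\le\alpha$ form an unbiased literature $C$, listed in uniformly random order. A generator in the sense of Definition 2.1 can simulate this part of the run. Let it output $C$ together with everything emitted so far. Its flood is at most $\tau$.

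Let $\mathcal E_x$ be the event that the run on $C\setminus\{x\}$, with the same internal randomness, does not emit $x$. This event is independent of $t_x$. If $x$ is uncovered, then $\mathcal E_x$ holds. If $\mathcal E_x$ holds and $t_x\le\alpha$, then $x$ is a surprise. Hence
$$\mathbb E|H\setminus O|\le\sum_{x\in H}\Pr[\mathcal E_x]\le\frac{\mathbb E[\text{surprises}]}\alpha\le e^{-(r-g(\beta))k}|H|.$$
So the coverage tends to $1$ along these $k$. Since $\tau<\beta$, this contradicts Theorem 3.1. ∎

### A.5 The case study (Propositions 4.1 and 4.2)

**Proof of Proposition 4.1.** We prove one statement that covers both parts. Suppose that $H$ is determined by $V$, contains a translate of $jV$, and lies in $lV$, where $2\le j\le l$. Suppose also that $lV$ lies in a known finite set $U$. Put
$$K=(1+\tau/3)^{(j-1)/(l-j+2)},\qquad\delta=\tau/40,\qquad\rho=2\ln(2eK)/K.$$
We claim that at most $\tau m$ trivia and $O(\rho m/\tau)$ surprises suffice whenever $m=|H|\ge C_0(K\ln|U|/\tau)^2$.

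If $\rho>\delta$, emitting nothing proves the claim. Otherwise we assign a set $\Gamma\supseteq H$ to each $V$, in three cases. In the last two, $P$ is a subset of $V$ of size $\lceil\sqrt m\rceil$.

1. If $|V|\le\sqrt m$, name the elements of $V$ and take $\Gamma=H$.

2. If $\sqrt m<|V|\le m/K$, apply Lemma A.2 to $S=V$. Since $|2V|\le m$, naming $X$ and $P$ places $V$ in a set of size at most $2m$. This leaves at most $(2eK)^{m/K}$ choices of $V$. Take $\Gamma=H$.

3. Otherwise $K':=m/|V|<K$. Since $|V+(j-1)V|\le K'|V|$, Fact 2.5 gives
$$|H+P|\le|(l+1)V|\le(K')^{(l+1)/(j-1)}|V|=(K')^{(l-j+2)/(j-1)}m\le(1+\tau/3)m.$$
Apply Lemma A.2 to $S=H$, name $X$ and $P$, and take $\Gamma=Y_\delta(X,P)\cap F$.

In every case $|\Gamma|\le(1+\tau/3)m/(1-\delta)$. The number of possible $\Gamma$ is at most
$$(|U|+1)^{O(\sqrt m/\tau)}(2eK)^{m/K}\le e^{\rho m}$$
if $C_0$ is large enough. The assumed lower bound on $m$ also exceeds $\rho^{-1}\ln(2/\rho)$, which is at most $K^2$. Lemma A.4 now gives at most $(1+8\delta)|\Gamma|-m\le\tau m$ trivia and $O(\rho m/\tau)$ surprises. This proves the claim.

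For (a), take $j=l=k$ and $U=F$.

For (b), put $k_0=\lfloor\kappa\log_2(1+L)\rfloor$. Adding a longest macro to any element of $(k_0-1)V$ gives a statement of length at least $L$ and wrapped length at most $k_0$. So we may take $j=k_0-1$.

A valuable statement of wrapped length $t\ge1$ has length at most $tL$. Hence $t\le\kappa\log_2(1+L)+\kappa\log_2t$, and we may take $l=k_0+O(\log k_0)$. Let $U$ consist of all statements of length at most $lL$.

Then $\ln|U|=O(\ln L)$ and $K=L^{\Theta(1/\ln\ln L)}$. For large $L$, the condition $m\ge L^\sigma$ implies the required lower bound on $m$, and the claim gives (b). ∎

**Proof of Proposition 4.2.** Let $V$ consist of the empty word, the letters and the macros, and let $m=|H|$. Every concatenation of two elements of $V$ lies in $H$. Each word of $H$ can be split in at most $L+1$ ways, so $|V|^2\le(L+1)m$.

There are fewer than $n^{L+1}$ words of length at most $L$. For $m\ge L^4$, the number of possible languages of size $m$ is therefore at most
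$$\exp\big((L+1)^{3/2}\sqrt m\,\ln n\big)=\exp\big(O(m^{7/8})\big).$$
Apply Lemma A.4 to these languages, with $\delta=\min\{\varepsilon,1\}/8$, $\rho=\delta^2$ and $m_0$ large. ∎
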